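# A short proof of the degrees of freedom formula in semiparametric additive monotone regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rueda (2013) expressed the divergence of the least squares fit of a semiparametric additive monotone model as the dimension of the space spanned by the linear terms and the level-set indicators of the monotone components. A two-paragraph proof of this formula is given. It is valid for all responses outside a finite union of proper subspaces, for every decomposition of the fit, and for arbitrary designs and positive weights. The argument is that the fit is continuous and always agrees with one of finitely many linear projections, whose values are almost everywhere distinct. An example shows that an exceptional set cannot be avoided. A separate result decides, for every response and decomposition, whether the formula holds.

*Keywords:* additive models, isotonic regression, degrees of freedom, projection onto convex cones.

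## 1. Introduction

Additive monotone models let some explanatory variables act linearly and ask only that the others act in a known direction. They need no smoothing parameter, but their complexity depends on the data and has to be measured before models can be compared. The model is

$$y_i=\alpha+\sum_{j=1}^p\beta_jx_{ji}+\sum_{j=1}^q h_j(z_{ji})+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

with nondecreasing functions $h_j$, independent errors $\varepsilon_i\sim N(0,\sigma^2/w_i)$ and known weights $w_i>0$. Throughout, norms and orthogonality refer to $\langle u,v\rangle=\sum_i w_iu_iv_i$.

The mean vector ranges over the cone $K=L_0+S_1+\dots+S_q$, where $L_0$ is spanned by $1_n,x_1,\dots,x_p$ and

$$S_j=\{u\in\mathbb R^n:\ u_k\le u_l\ \text{ whenever } z_{jk}\le z_{jl}\} \tag{2}$$

is the order cone of $z_j$. Ties are allowed. The least squares fit and its divergence are

$$\widehat\theta(y)=\arg\min_{\theta\in K}\|y-\theta\|^2,\qquad D(y)=\sum_{i=1}^n\frac{\partial[\widehat\theta(y)]_i}{\partial y_i}. \tag{3}$$

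By the identity of Stein (1981), $D(y)$ is an unbiased estimator of the degrees of freedom of the fit. The fit is usually computed by backfitting (Bacchetti (1989), Mammen and Yu (2007), Cheng (2009)), which delivers it as a sum of components. These components need not be unique.

For a polyhedron, the divergence of the projection is almost everywhere the dimension of the smallest face containing the fit; see Meyer and Woodroofe (2000), Kato (2009) and Tibshirani and Taylor (2012). Backfitting, however, supplies faces of the cones $S_j$ and not a face of $K$. The main result of Rueda (2013, Lemma 2.2) is that $D(y)=\dim V$, where $V$ is spanned by $L_0$ and those faces. Her proof splits off $L_0$, describes the remaining cone both by generators and by inequalities, and applies results of Raubertas et al. (1986) and Meyer (1999) on iterated projections and polar cones. It arrives at $\widehat\theta(y)=P_Vy$, with $P_V$ the orthogonal projector onto $V$. Since $V$ depends on $y$ and on the decomposition, a further argument is needed before this identity can be differentiated.

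Other authors have supplied such arguments for problems with nonunique solutions. For the Lasso, Tibshirani and Taylor (2012, Lemmas 6 and 7) construct a null set outside of which every active set is shared by some solution at each nearby response. They deduce that its span does not depend on the solution; see also Tibshirani (2013, Section 5.3). The closest result is Theorem 3.2 of Chen, Lin and Sen (2020), on quadratic programs with auxiliary variables, which rests on a general local projection lemma. With the additive components as auxiliary variables, it implies Rueda's formula almost everywhere. The formula itself is therefore not new.

The aim of this paper is a proof that needs neither the faces of $K$ nor the stability of a solution under perturbation. The identity $\widehat\theta(y)=P_Vy$ comes from differentiating a quadratic in one variable. There are finitely many candidates for $V$, and at almost every $y$ they give different values of $P_Vy$. A continuous fit cannot switch between candidates at such a point, and the formula follows. No polar cone, multiplier, generalized inverse or earlier divergence formula is used.

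Both ingredients are familiar. Orthogonality of the residual to the active directions is classical in constrained least squares (Lawson and Hanson (1974), Meyer (1999)). The fact that a continuous selection agrees locally with its only active piece is basic to the theory of piecewise smooth maps (Scholtes (2012)). Indexing the pieces by subspaces, rather than by active sets, appears in Mikkelsen and Hansen (2018), who rely on the lemmas of Tibshirani and Taylor. The contribution here is the observation that these ingredients suffice on their own.

Section 2 states the formula and explains why some responses must be excluded. Section 3 deals with those responses, and Section 4 gives conclusions. The proofs are in the appendix.

## 2. Degrees of freedom

Only textbook facts are needed to set up the problem. Call the indicator vector of a set $\{k: z_{jk}\ge c\}$ a *step vector* of $z_j$. Each element of $S_j$ is a constant vector plus a nonnegative combination of the indicators of its upper level sets, and these are step vectors. Thus $K$ is a finitely generated convex cone, and such cones are closed (Rockafellar (1970), Theorem 19.1). The nearest point $\widehat\theta(y)$ therefore exists, is unique, and satisfies

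$$\langle y-\widehat\theta(y),\,u-\widehat\theta(y)\rangle\le0\qquad\text{for all }u\in K. \tag{4}$$

Adding (4) for two responses gives $\|\widehat\theta(y)-\widehat\theta(\tilde y)\|^2\le\langle y-\tilde y,\widehat\theta(y)-\widehat\theta(\tilde y)\rangle$. Hence $\widehat\theta$ is 1-Lipschitz, and in particular continuous.

A face of $S_j$ is obtained by turning some of the inequalities in (2) into equations. There are finitely many faces, and each point of $S_j$ lies in the relative interior of exactly one (Rockafellar (1970), Theorem 18.2).

A *decomposition* at $y$ is any representation

$$\widehat\theta(y)=\widehat\theta_0+\widehat\theta_1+\dots+\widehat\theta_q,\qquad \widehat\theta_0\in L_0,\quad\widehat\theta_j\in S_j,$$

whether or not it comes from backfitting. Let $L_j^y$ be the span of the face of $S_j$ that has $\widehat\theta_j$ in its relative interior. The *subspace of the decomposition* is

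$$V=L_0+L_1^y+\dots+L_q^y.$$

Rueda (2013) states the equality $D(y)=\dim V$ without mentioning an exceptional set. It must be read as holding almost everywhere, as the following example shows.

**Example.** Take unit weights and let $L_0$ consist of the constant vectors.

If $n=2$ and $K=\{u:u_1\le u_2\}$, the first fitted value is $\min\{y_1,(y_1+y_2)/2\}$. So $D(y)$ does not exist when $y_1=y_2$.

The formula can also fail where $D(y)$ exists. Let $n=3$, $z_1=(1,2,3)$ and $z_2=(4,2,1)$. Every vector is the sum of a nondecreasing and a nonincreasing one, so $K=\mathbb R^3$ and $D(y)=3$ everywhere. The two decompositions

$$(0,1,0)=(0,1,1)+(0,0,-1)=(0,2,3)+(0,-1,-3)$$

have different level sets, and both give $\dim V=3$. At $y=(-1,-1,2)$, however, backfitting started from zero and run in the order $L_0,S_1,S_2$ returns $\widehat\theta_1=y$ and $\widehat\theta_0=\widehat\theta_2=0$. Here $\dim V=2$.

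Let $\mathcal V$ be the finite set of subspaces $L_0+\operatorname{span}F_1+\dots+\operatorname{span}F_q$, with $F_j$ a face of $S_j$, and put

$$\mathcal N=\bigcup_{U,V\in\mathcal V,\ U\ne V}\ker(P_U-P_V). \tag{5}$$

Distinct subspaces have distinct projectors. Hence $\mathcal N$ is a finite union of proper subspaces, and has Lebesgue measure zero.

**Theorem 2.1.** *Let $K=L_0+S_1+\dots+S_q$, with $L_0$ any linear subspace and $S_1,\dots,S_q$ order cones as in (2). Let $y\in\mathbb R^n$, and take any decomposition at $y$, with subspace $V$.*

*(i) If $y\notin\mathcal N$, then $V$ does not depend on the decomposition, the map $\widehat\theta$ coincides with $P_V$ on a neighbourhood of $y$, and*

$$D(y)=\dim(L_0+L_1^y+\dots+L_q^y).$$

*(ii) For every $y$ and each $j=1,\dots,q$, the indicator vectors of the level sets of $\widehat\theta_j$ form a basis of $L_j^y$. In particular, $\dim L_j^y$ is the number of distinct coordinates of $\widehat\theta_j$.*

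**Remark.** Under model (1) it follows that, with probability one,

$$D(y)=\operatorname{rank}(1_n,x_1,\dots,x_p,Z_1,\dots,Z_q),$$

where the columns of $Z_j$ are the level-set indicators of $\widehat\theta_j$. This is the rank formula in the remark after Rueda's lemma. The inclusion–exclusion expansion in that remark is not claimed here, because it can fail for three subspaces. For the planes $\operatorname{span}\{1_3,e_j\}$, $j=1,2,3$, with $e_j$ the coordinate vectors of $\mathbb R^3$, it gives $6-3+1=4$ instead of $3$.

## 3. Exceptional responses

The next result determines exactly when the formula is true, including at the points of $\mathcal N$. It plays no part in the proof of Theorem 2.1. To say that $D(y)$ exists means that the $n$ partial derivatives in (3) exist.

**Proposition 3.1.** *Let $K$ be as in Theorem 2.1. Take any $y\in\mathbb R^n$ and any decomposition at $y$, with subspace $V$. If $D(y)$ exists, then $D(y)\ge\dim V$. Moreover, the following are equivalent:*

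*(a) $D(y)$ exists and equals $\dim V$;*

*(b) every step vector of $z_1,\dots,z_q$ that is orthogonal to $y-\widehat\theta(y)$ belongs to $V$;*

*(c) $\widehat\theta$ coincides with $P_V$ on a neighbourhood of $y$.*

Condition (b) involves only cumulative sums of weighted residuals and a rank computation. In the example with $y=(-1,-1,2)$, the residual is zero and the step vector $(0,1,1)$ lies outside $V$.

## 4. Conclusions

The degrees of freedom formula follows from the continuity of the fit and the finiteness of $\mathcal V$. Since $\mathcal N$ has probability zero under (1), the variance estimators and AIC statistics that Rueda (2013) builds from $D(y)$ are almost surely unaffected by the choice of decomposition.

The proof of Theorem 2.1(i) makes no use of the particular inequalities in (2). It applies without change to arbitrary polyhedral cones $S_j$, whose sum is again finitely generated. Part (i) thus also covers components that are convex or concave in one variable, or isotonic for a partial order.

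## 5. APPENDIX

### 5.1. Proof of Theorem 2.1

(i) First let $y$ be arbitrary, and take $v=v_0+\dots+v_q\in V$, with $v_0\in L_0$ and $v_j\in L_j^y$. Each $\widehat\theta_j$, $j\ge1$, is relatively interior to a face that spans $L_j^y$, so $\widehat\theta_j+tv_j\in S_j$ for small $|t|$. Summing,

$$\widehat\theta(y)+tv\in K\qquad\text{for small }|t|. \tag{6}$$

Thus $\|y-\widehat\theta(y)-tv\|^2$ has a local minimum at $t=0$, which gives $\langle y-\widehat\theta(y),v\rangle=0$. As $\widehat\theta(y)\in V$,

$$\widehat\theta(y)=P_Vy\qquad\text{for every $y$ and every decomposition at $y$.} \tag{7}$$

Now let $y\notin\mathcal N$. By (5) and (7), $\widehat\theta(y)\ne P_Uy$ for each $U\in\mathcal V$ other than $V$, so $V$ is determined by $y$. By continuity, the finitely many relations $\widehat\theta(\tilde y)\ne P_U\tilde y$, $U\ne V$, hold for all $\tilde y$ near $y$. But (7), applied at $\tilde y$, shows that $\widehat\theta(\tilde y)=P_U\tilde y$ for some $U\in\mathcal V$, and only $U=V$ is left. Hence $\widehat\theta=P_V$ near $y$, and $D(y)=\operatorname{tr}P_V=\dim V$.

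(ii) The level-set indicators of $\widehat\theta_j$ form a basis of

$$M=\{u:\ u_k=u_l\ \text{ whenever }\widehat\theta_{jk}=\widehat\theta_{jl}\}.$$

Any two indices are linked by an inequality in (2). So the equations defining $M$ come precisely from the inequalities that are tight at $\widehat\theta_j$, and $S_j\cap M$ is a face. The other inequalities are strict at $\widehat\theta_j$, so this face contains a neighbourhood of $\widehat\theta_j$ in $M$. It therefore spans $M$ and has $\widehat\theta_j$ in its relative interior. That is, $L_j^y=M$. ∎

### 5.2. Proof of Proposition 3.1

Write $r=y-\widehat\theta(y)$. For a vector $b$ and $t\ne0$, put $d_t=(\widehat\theta(y+tb)-\widehat\theta(y))/t$. The residual at $y+tb$ is then $r+t(b-d_t)$.

By (6), the point $u=\widehat\theta(y)+2tP_Vb$ lies in $K$ for small $|t|$. Applying (4) at $y+tb$ to this point gives

$$\langle r+t(b-d_t),\ t(2P_Vb-d_t)\rangle\le0 .$$

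Here $\langle r,P_Vb\rangle=0$ by (7), and $\langle r,td_t\rangle\le0$ by (4) at $y$. Hence $\langle b-d_t,2P_Vb-d_t\rangle\le0$, which rearranges to

$$\langle b,d_t\rangle\ \ge\ \|P_Vb\|^2+\|d_t-P_Vb\|^2. \tag{8}$$

Suppose that $D(y)$ exists, and let $b$ run through the orthonormal basis $b_i=e_i/\sqrt{w_i}$. As $t\to0$, the left side of (8) tends to $\partial[\widehat\theta(y)]_i/\partial y_i$. Since $\sum_i\|P_Vb_i\|^2=\dim V$, it follows that $D(y)\ge\dim V$.

*(a) ⇒ (b).* If $D(y)=\dim V$, then (8) forces $d_t\to P_Vb$ for each $b=b_i$. Let $g$ be a step vector orthogonal to $r$. Applying (4) at $y+tb$ to $u=\widehat\theta(y+tb)+g\in K$ gives $t\langle b-d_t,g\rangle\le0$. Letting $t\to0$ from both sides,

$$0=\langle b_i-P_Vb_i,\,g\rangle=\langle b_i,\,g-P_Vg\rangle,\qquad i=1,\dots,n.$$

Thus $g\in V$.

*(b) ⇒ (c).* There are finitely many step vectors. By (b) and continuity, for $\tilde y$ near $y$ no step vector outside $V$ is orthogonal to $\tilde y-\widehat\theta(\tilde y)$.

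Take a decomposition at such a $\tilde y$. Each monotone component is a linear combination of the indicators of its upper level sets. These are step vectors, and they are orthogonal to $\tilde y-\widehat\theta(\tilde y)$ by Theorem 2.1(ii) and (7). They therefore lie in $V$, and so $\widehat\theta(\tilde y)\in V$.

On the other hand, (6) applied to a basis of $V$, together with convexity, shows that $K$ contains a neighbourhood of $\widehat\theta(y)=P_Vy$ in $V$. Hence $P_V\tilde y\in K$ for $\tilde y$ near $y$. The point $\widehat\theta(\tilde y)\in V$ is then at least as close to $\tilde y$ as $P_V\tilde y$, which is the unique nearest point of $V$. So the two coincide.

*(c) ⇒ (a).* In this case $D(y)=\operatorname{tr}P_V=\dim V$. ∎
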